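\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,bm,amsthm}
\usepackage[most]{tcolorbox}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bo}{\bm{\omega}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\begin{document}

\begin{center}
{\LARGE\bf Exact Recovery of Subregions in Spatial Vector\\[2mm]
Autoregressive Models from a Few Time Points}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
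\end{center}
\vskip 6mm
\begin{center}{\large\bf Abstract}\end{center}
We determine how long a gridded time series must be to reveal, without misplacing a single location, the subregions on which its autoregressive coefficients are constant. The grid has $n$ locations, and the innovations have an unknown, possibly nonstationary covariance of Mat\'ern smoothness $\nu$. The answer depends on the order $q$ of the jumps between subregions, which is $0$ for a change of persistence, $1$ for a change of drift and $2$ for a change of diffusion. On a fixed domain, the necessary and sufficient number $T$ of time points is of order $1$, $\log n/\log\log n$ or $\log n$ according as $q<\nu$, $q=\nu$ or $q>\nu$. These are cases of one formula that holds from fixed-domain to increasing-domain sampling. Local least squares attains it with no restriction on the number, size or shape of the subregions. For subregions of finite perimeter we find the exact threshold: if the process starts at rest and $T\ge3$ is fixed, recovery is possible if and only if $(T-1)(\nu-q)\ge1$. For the exponential covariance and changes of persistence, three time points suffice however fine the grid, and two do not.

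\medskip\noindent
{\bf Some key words:} Coefficient clustering; Exact recovery; Fixed-domain asymptotics; Mat\'ern covariance; Minimax lower bound; Spatiotemporal model.

\section{Introduction}
Gridded records from satellites and climate models are often fine in space and short in time. \citet{Yan20} described such records by a vector autoregressive (VAR) model in which each location responds to a few lagged neighbors, through coefficients that are constant on unknown subregions. The main scientific output is the map of these subregions. They proved that an adaptive fused Lasso finds it when the grid is fixed and the length $T$ of the series tends to infinity. This leaves open the case that motivates the model, in which the number $n$ of locations is large and $T$ is small.

Pooling over space does not settle this case. It gives accurate coefficients for a large subregion, but each location on a border must still be assigned to one side. When the innovations are weakly correlated, each assignment fails with probability at least $\exp(-CT)$, so $T$ has to be of order $\log n$. On a fine grid the innovations are strongly correlated and their covariance matrix is nearly singular, which existing high-dimensional bounds count as a further obstacle.

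We show that this correlation can remove the need for a growing series altogether, and we determine when it does. Theorem~\ref{thm:order} gives the necessary and sufficient order of $T$ for grid spacings ranging from fixed-domain to increasing-domain sampling. Theorem~\ref{thm:exact} gives the exact number of time points in the regime where that order is bounded. The estimators need neither the covariance nor the coefficient values, and their cost is linear in the size of the data. The lower bounds hold even when the covariance and the values are known.

Informally, let $h$ be the grid spacing and $\nu$ the smoothness of the innovations. The innovation at one location can be interpolated from its neighbors with an error of order $h^\nu$. Using the wrong coefficients there changes the residual by $h^q$ times a $q$th derivative of the preceding map, where $q$ is the order of the jump. If $q<\nu$, the mistake is visible unless that derivative nearly vanishes at all $T-1$ transitions. Recovery therefore depends on whether a Gaussian field with $T-1$ components and regularity $\nu-q$ has a zero on the border. For $\nu=1/2$ and $q=0$, the threshold mirrors the fact that Brownian motion hits points on the line but not in the plane.

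Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:model} gives the model, the estimators and the theorems. Section~\ref{sec:app} specializes them to the nearest-neighbor model, and Section~\ref{sec:diss} lists what remains open. All proofs are in the Appendix.

\section{Literature Review}\label{sec:lit}
For VAR models with growing dimension, \citet{Basu15} bounded the error of the Lasso, and \citet{Schw17} exploited spatial locality. Such results require $T$ to grow at least logarithmically, with constants that deteriorate as the covariance becomes ill-conditioned. \citet{Donnat25} analyzed a total variation penalty for independent linear systems on the nodes of a graph. They obtained consistency in mean squared error, with bounded $T$ on well-connected graphs and polylogarithmic $T$ on the planar grid. Exact classification in grouped panels \citep{BM15,SSP16} also rests on $T\to\infty$.

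Under fixed-domain asymptotics \citep{Stein99}, it is known that a rough signal stands out against smooth noise. \citet{Kesh18} showed that a mean shift of order $N^{-\nu}\sqrt{\log N}$ is detectable from $N$ values of a Gaussian process on an interval. This is the closest precedent for our mechanism. In the VAR model, however, the shift is a random field generated by the dynamics. It can vanish on the border, and it must be located at every border site. \citet{Bolin24} and \citet{Datta25} studied when a constant regression slope can be estimated from one realization. The differenced regression in Step~I of our Algorithm~B is of the kind proposed by the latter. \citet{RST23} and \citet{TT24} estimated a change in the diffusivity of a stochastic heat equation from observations in continuous time. To our knowledge, none of this literature gives exact recovery of a coefficient partition from a bounded number of time points, or the threshold for it.

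Several tools are borrowed. Filters that annihilate polynomials go back to \citet{Math73}, and Lemma~\ref{lem:var}(c) is a version of the test-function proof of local nondeterminism \citep{Pitt78}. The pairing of a martingale bound with a conditional small-ball bound follows \citet{Sim18}. Polarity of points in the critical dimension was established by covering arguments in \citet{Tal98} and \citet{DMX17}; see \citet{HLX26} for recent refinements. Lemma~\ref{lem:polar} adapts Talagrand's covering idea to the form needed here.

\section{Methodology}\label{sec:model}
\subsection{The Spatial VAR(1) Model on a Fine Grid}
Let $D=\{1,\dots,N\}^2$ and $n=N^2$. Fix distinct offsets $\bu_1=\mathbf0,\bu_2,\dots,\bu_K\in\Z^2$ and $\rho\in(0,1)$, and put $\Theta=\{\bt\in\R^K:\|\bt\|_1\le\rho\}$. For a coefficient field $\ba:\Z^2\to\Theta$, the model is
\begin{equation}\label{eq:model}
Z_t(\bs)=\ba(\bs)'\bm X_{t-1}(\bs)+\epsilon_t(\bs),\qquad
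\bm X_t(\bs)=\big(Z_t(\bs+\bu_1),\dots,Z_t(\bs+\bu_K)\big)',
\end{equation}
or $Z_t=\bA Z_{t-1}+\epsilon_t$. We observe $\bm X_t(\bs)$ for $\bs\in D$ and $t=1,\dots,T$, and we write $m=T-1$. We take $T\le N$, since further time points can be discarded. The process has $Z_{t_0}=0$ for some $t_0\le0$, or else it is stationary ($t_0=-\infty$). In either case $Z_t=\sum_{0\le j<t-t_0}\bA^j\epsilon_{t-j}$. It \emph{starts at rest} if $t_0=0$. In that case conditioning on $Z_1$, as \citet{Yan20} do, loses no information about $\ba$.

The innovations are $\epsilon_t(\bs)=\xi_t(h\bs)$, where $h\in[1/N,1]$ is the grid spacing. Thus $h=1/N$ is fixed-domain sampling and $h=1$ is increasing-domain sampling. The $\xi_t$ are independent copies of a centered Gaussian field on $\R^2$. For fixed $\nu>0$ and $L\ge5$, we assume that every nonzero finite linear combination satisfies
\begin{equation}\label{eq:cov}
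\frac1L\le
\frac{\var\{\sum_jc_j\xi_t(\bx_j)\}}
{\int_{\R^2}|\sum_jc_j\exp(\mathrm i\bo'\bx_j)|^2(1+|\bo|^2)^{-\nu-1}\,d\bo}\le L .
\end{equation}
For large enough $L$, this covers any Mat\'ern covariance of smoothness $\nu$, with any range, variance and geometric anisotropy. It does not require stationarity in space.

For a multi-index $\beta$, the moment of $\bt\in\R^K$ is $M_\beta(\bt)=\sum_k\theta_k\bu_k^\beta$. The \emph{order} of $\bt$ is the least $|\beta|$ with $M_\beta(\bt)\ne0$, and is infinite for $\bt=\mathbf0$. Put $\|\bt\|_{(q)}=\max_{|\beta|\le q}|M_\beta(\bt)|$. We fix an integer $q\ge0$ and assume that some $\bD\in\Theta$ has order $q$ and $\|\bD\|_{(q)}\ge1/L$.

An edge is a pair of nearest neighbors in $D$. Our target is the set $\mathcal J$ of \emph{jump edges} $\{\bs,\bs'\}$, those with $\ba(\bs)\ne\ba(\bs')$. Removing them splits $D$ into the subregions. The general class $\mathcal A_q$ consists of all $\ba$ with
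\[
\|\ba(\bs)-\ba(\bs')\|_{(q)}\ge1/L\quad\text{on every jump edge.}
\]
It places no condition on the geometry. Nor does it restrict $\ba\in\Theta$ outside $D$, so the AR(1) boundary model of \citet{Yan20} is included. The regular class $\mathcal B_q\subset\mathcal A_q$ consists of all $\ba$ such that
\begin{enumerate}
\item[(B1)] each value of $\ba$ is taken at $n/L$ or more locations of $D$;
\item[(B2)] the difference $\bD$ of any two distinct values has order $q$ and $\|\bD\|_{(q)}\ge1/L$;
\item[(B3)] some nearest-neighbor walk in $D$ of at most $LN$ steps meets every jump edge.
\end{enumerate}
Condition (B3) holds, for large enough $L$, when the borders discretize finitely many rectifiable curves.

\subsection{Estimation of the Subregions by Local Differencing}
Fix an integer $p\ge\nu+1$, so that only an upper bound on $\nu$ is needed. Fix also a window length $w$ as in Lemma~\ref{lem:window}; it depends only on $p,q,L$ and the offsets. For each edge $e$, choose a window $W=\{\bs_1,\dots,\bs_w\}\subset D$ of consecutive locations in one row or column that contains $e$. Write $\nabla^pf(\bs_j)=\sum_{i=0}^p(-1)^{p-i}\binom pif(\bs_{j+i})$. Trial coefficients $\bb:W\to\R^K$ give the differenced residuals
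\begin{equation}\label{eq:res}
y_{tj}(\bb)=\nabla^p\{Z_{t+1}-\bb'\bm X_t\}(\bs_j),\qquad 1\le t\le m,\quad 1\le j\le w-p.
\end{equation}

For a set $B\subset D$, let $B^\circ$ consist of the $\bs$ such that $\bs+(i,0)'\in B$ for $0\le i\le p$. Let $\hat\bt_B$ be the least squares coefficient of $\nabla^pZ_2(\bs)$ on $\nabla^p\bm X_1(\bs)$ over $\bs\in B^\circ$, with differences taken along rows. Let $\Pi_q$ be the orthogonal projection of $\R^K$ onto the vectors of order at least $q$. Each algorithm returns the set $\hat{\mathcal J}$ of edges that it cuts.

\begin{tcolorbox}[breakable,enhanced]
\textsc{Algorithm A} (general subregions)

For each edge $e=\{\bs,\bs'\}$, let $\hat\bb$ minimize $\mathrm{RSS}(\bb)=\sum_{t,j}y_{tj}(\bb)^2$ subject to $\|\bb(\bs_i)\|_1\le1$ for all $i$. Cut $e$ if $\|\hat\bb(\bs)-\hat\bb(\bs')\|_{(q)}>1/(2L)$.

\medskip
\textsc{Algorithm B} (regular subregions, threshold $\tau$)
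\begin{enumerate}
\item Step I: Coefficient values
\begin{enumerate}
\item Tile $D$ by squares $B$ of side $\lfloor N^{3/4}\rfloor$, ignoring the remainder, and compute each $\hat\bt_B$.
\item Keep an estimate if at least a fraction $1/(2L)$ of all the estimates lie within $N^{-2/3}$ of it. Among those kept, take a maximal $N^{-1/2}$-separated set $\hat\bt_1,\dots,\hat\bt_J$.
\item Replace each $\hat\bt_l$ by $\hat\bt_1+\Pi_q(\hat\bt_l-\hat\bt_1)$.
\end{enumerate}
\item Step II: Borders

Cut $e$ unless some $\bb:W\to\{\hat\bt_1,\dots,\hat\bt_J\}$ takes the same value at both ends of $e$ and has $\max_{t,j}|y_{tj}(\bb)|\le\tau$.
\end{enumerate}
\end{tcolorbox}
Algorithm A solves one convex quadratic program of fixed dimension per edge. In Algorithm B, $J\le2L$ for large $N$, so Step II examines a bounded number of patterns per edge.

\subsection{Asymptotic Properties}
For integers $k\ge0$, define
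\[
v_k^2=\begin{cases}h^{2k},&k<\nu,\\ h^{2\nu}\{1+\log(1/h)\},&k=\nu,\\ h^{2\nu},&k>\nu,\end{cases}
\qquad r=\frac{v_q^2}{h^{2\nu}},\qquad T_*=\frac{\log n}{\log(2r)} .
\]
The sequence $v_k$ is nonincreasing, and $r\ge1$ is the signal-to-noise ratio at one location.

\begin{thm}\label{thm:order}
There are constants $c_0,C_0>0$, depending only on $\nu,q,p,L,\rho$ and the offsets, such that the following hold for all large $N$, all $h\in[1/N,1]$ and every covariance satisfying \eqref{eq:cov}.
\begin{enumerate}
\item Sufficiency: if $T\ge C_0T_*$, Algorithm A has $\Pr(\hat{\mathcal J}\ne\mathcal J)\le1/n$ for every $\ba\in\mathcal A_q$ and every $t_0$.
\item Necessity: if $T\le c_0T_*$, every estimator has $\Pr(\hat{\mathcal J}\ne\mathcal J)\ge1/5$ for some $\ba\in\mathcal B_q$. This holds for the start at rest and for the stationary process, even if the covariance and the values taken by $\ba$ are known.
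\end{enumerate}
\end{thm}

For $h=1/N$, the order of $T_*$ is $1$ if $q<\nu$, $\log n/\log\log n$ if $q=\nu$, and $\log n$ if $q>\nu$. For $q<\nu$ it remains bounded whenever $h$ decreases as a power of $n$. The next theorem replaces the constants by an exact threshold.

\begin{thm}\label{thm:exact}
Let $h=1/N$ and $q<\nu$, fix $T$, and let $N\to\infty$. Say that an algorithm succeeds if $\Pr(\hat{\mathcal J}=\mathcal J)\to1$ uniformly over $\mathcal B_q$ and over \eqref{eq:cov}. Say that recovery is impossible if the minimax error probability over $\mathcal B_q$ is bounded away from zero for every covariance satisfying \eqref{eq:cov}, even with the covariance and the values of $\ba$ known.
\begin{enumerate}
\item Start at rest: if $T\ge3$ and $(T-1)(\nu-q)\ge1$, Algorithm B with $\tau=h^q/\log N$ succeeds. If $(T-1)(\nu-q)<1$, recovery is impossible.
\item Other starts: if $T\ge3$ and $(T-1)(\nu-q)>1$, Algorithm B with $\tau=h^{q+1/m}/\log N$ succeeds, uniformly in $t_0$. For the stationary process, recovery is impossible if $T(\nu-q)<1$.
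\end{enumerate}
\end{thm}

For the start at rest, both lower bounds hold for every pair of values allowed by (B2), and they use only two connected subregions with a nearly straight border.

Exact recovery also gives a version of the second conclusion of \citet{Yan20}, asymptotic normality, that does not need $T\to\infty$.

\begin{cor}\label{cor}
Assume the conditions of one of the sufficiency statements above. Let $B$ be the subregion containing a given location $\bs$, let $\hat B$ be its estimate, and suppose that $|B^\circ|\to\infty$. Then $\hat\bt_{\hat B}-\ba(\bs)=O_p(|B^\circ|^{-1/2})$ and $\mathbf V^{-1/2}\{\hat\bt_{\hat B}-\ba(\bs)\}\xrightarrow{d}\mathcal N_K(\mathbf0,\mathbf I)$, where $\mathbf V=\cov(\hat\bt_B\mid Z_1)$.
\end{cor}

\section{Application to the Five-Point Stencil}\label{sec:app}
Suppose that the offsets are the location itself and its four nearest neighbors. Then $\bt$ is determined by its sum (persistence), its two first moments (drift) and its two pure second moments (diffusion). A jump has order $0$ unless it preserves the sum; in particular, a jump in a single coefficient has order $0$. It has order $1$ if it preserves the sum and changes the drift, and order $2$ otherwise. Table~\ref{tab} lists the smallest $T$ that permits exact recovery.

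\begin{table}[ht]
\centering
\caption{Smallest $T$ for exact recovery over $\mathcal B_q$ on a fixed domain, with a start at rest. Entries involving $n$ are orders of magnitude.}\label{tab}
\medskip
\begin{tabular}{c|c|c|c}
$\nu$ & Persistence ($q=0$) & Drift ($q=1$) & Diffusion ($q=2$)\\ \hline\hline
$1/4$ & $5$ & $\log n$ & $\log n$\\
$1/2$ & $3$ & $\log n$ & $\log n$\\
$1$ & $2$ or $3$ & $\log n/\log\log n$ & $\log n$\\
$3/2$ & $2$ or $3$ & $3$ & $\log n$\\
$2$ & $2$ or $3$ & $2$ or $3$ & $\log n/\log\log n$\\
$5/2$ & $2$ or $3$ & $2$ or $3$ & $3$\\ \hline
\end{tabular}
\end{table}

The row $\nu=1/2$ is the exponential covariance on the unit square, which \citet{Yan20} used in their simulations. There, a border across which persistence changes is located exactly from three maps, whereas a border across which only the drift changes needs a series of logarithmic length. If $\nu>2$, a bounded $T$ suffices for all jumps of size bounded below, because $\|\cdot\|_{(2)}$ is a norm on $\R^5$.

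\section{Discussion}\label{sec:diss}
The length of series needed to map the subregions is governed by the smoothness of the innovations relative to the order of the jumps. For regular subregions on a fixed domain, with $0<\nu-q<1$ and a start at rest, it is exactly $1+\lceil1/(\nu-q)\rceil$.

Two small gaps remain in Theorem~\ref{thm:exact}. When $\nu-q\ge1$, we have not decided whether two time points suffice. For the stationary process, the first map itself carries information about the coefficients, and our bounds leave at most two values of $T$ undecided.

The results are asymptotic in $n$, and we have not calibrated $w$ or $\tau$ numerically. Condition~\eqref{eq:cov} excludes a nugget effect, and the observations are free of measurement error. The theory is therefore closer to the output of a numerical model than to raw instrument data. It would be useful to know how the thresholds change as measurement error increases.

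\appendix
\section{Appendix}
Throughout, $N$ is large. The positive constants $c,C$ may change from line to line. They depend only on $\nu,q,p,L,\rho$ and the offsets, and also on $T$ in the proof of Theorem~\ref{thm:exact}. We write $|\cdot|$ for the Euclidean norm and $\epsilon$ for one innovation field.

\subsection*{Preliminary Lemmas}
A \emph{filter} is a finitely supported function $\phi$ on $\Z^2$, acting by $\phi f=\sum_\bs\phi(\bs)f(\bs)$. It has order at least $k$ if it annihilates the polynomials of degree less than $k$. Its moments about $\bs$ are its values on the monomials $(\cdot-\bs)^\beta$. A vector $\bD\in\R^K$ placed at $\bs$ is the filter $\bD_\bs f=\sum_k\Delta_kf(\bs+\bu_k)$. The filter $\phi\bA^j$ has $\ell_1$-norm at most $\rho^j\|\phi\|_1$, and its support lies within distance $Cj$ of that of $\phi$.

\begin{lem}\label{lem:var}
Under \eqref{eq:cov} the following hold, with constants that may also depend on $k$, $R_0$ and $\beta$.
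\begin{enumerate}
\item[(a)] If $\phi$ has order at least $k$ and is supported in a disc of radius $R\ge1$, then $\sd(\phi\epsilon)\le C\|\phi\|_1R^kv_k$.
\item[(b)] $\cov(\epsilon)\succeq ch^{2\nu}\mathbf I$ and $\cov(\nabla^p\epsilon)\preceq Ch^{2\nu}\mathbf I$.
\item[(c)] Fix $R_0\ge1$ and $\beta$, and let $R_0\le R\le R_0/h$. There is a function $g$ on $\Z^2$ with $g(\bs)=0$ for $|\bs|\ge2R$ and $g(\bs)=a\bs^\beta$ for $|\bs|\le R_0$, such that
\[
\sum_i\{\phi g(\cdot-\bs_i)\}^2\le\var(\phi\epsilon)
\]
for all filters $\phi$ and all $4R$-separated locations $\bs_i$. Here $a$ is at least $ch^\nu R^{\nu-|\beta|}$, $ch^\nu\{1+\log(R/R_0)\}^{1/2}$ or $ch^\nu$, according as $|\beta|<\nu$, $|\beta|=\nu$ or $|\beta|>\nu$.
\item[(d)] If $\phi$ is supported within $R_0$ of $\bs$, and $M$ is one of its moments about $\bs$ of degree at most $q$, then $\sd(\phi\epsilon)\ge c|M|v_q$.
\end{enumerate}
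\end{lem}

\begin{proof}
(a) Taylor's formula gives $|\hat\phi(h\bo)|\le C\|\phi\|_1R^k\min(1,h|\bo|)^k$. Splitting the integral at $|\bo|=1/h$ shows that $\int\min(1,h|\bo|)^{2k}(1+|\bo|^2)^{-\nu-1}d\bo\le Cv_k^2$.

(b) On the grid, the denominator in \eqref{eq:cov} corresponds to the spectral density
\[
h^{2\nu}\sum_{\mathbf k\in\Z^2}(h^2+|\bo+2\pi\mathbf k|^2)^{-\nu-1},\qquad\bo\in[-\pi,\pi]^2 .
\]
This is at least $ch^{2\nu}$. Its product with $|\bo|^{2p}$ is at most $Ch^{2\nu}$, since $p\ge\nu+1$.

(c) Let $H^k$ be the Sobolev space on $\R^2$. Fourier inversion, the Cauchy--Schwarz inequality and \eqref{eq:cov} give
\begin{equation}\label{eq:dual}
|\phi f(h\,\cdot)|\le C\sd(\phi\epsilon)\|f\|_{H^{\nu+1}} .
\end{equation}
Take a smooth $\zeta$ that equals $1$ for $|\bx|\le1$ and $0$ for $|\bx|\ge2$. For $0<z\le R_0$, put $f_z(\bx)=z^{\nu-|\beta|}\bx^\beta\zeta(\bx/z)$. Its derivatives of order $j$ are $O(z^{\nu-j})$ and are supported on an area $O(z^2)$. Hence $\|f_z\|_{H^k}\le Cz^{\nu+1-k}$ for integers $k\ge0$. For such $k$, translates with nonoverlapping supports are orthogonal, so the same bound holds for any combination of them with $\sum c_i^2=1$. H\"older's inequality between $k=0$ and an integer $k\ge\nu+1$ then bounds the $H^{\nu+1}$-norm of the combination by $C$. Take $f=f_{hR}$ if $|\beta|<\nu$, and $f=f_{hR_0}$ if $|\beta|>\nu$.

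If $|\beta|=\nu$, then $\nu$ is an integer, and the derivative bounds give $|\langle f_z,f_{z'}\rangle_{H^{\nu+1}}|\le Cz'/z$ for $z'\le z$. Take $f=I^{-1/2}\sum_{0\le j<I}f_{2^jhR_0}$ with $I=1+\lfloor\log_2(R/R_0)\rfloor$. It has bounded norm, and its nonoverlapping translates are orthogonal.

In all three cases, apply \eqref{eq:dual} to the combinations, maximize over the $c_i$, and set $g=cf(h\,\cdot)$.

(d) Apply (c) with $R=R_0/h$, for which $a\ge cv_{|\beta|}\ge cv_q$.
\end{proof}

For $\bd:W\to\R^K$, define the filters $\phi_j^{\bd}f=\nabla^p\{\sum_k\delta_k(\cdot)f(\cdot+\bu_k)\}(\bs_j)$. With $\eta_{tj}=\nabla^p\epsilon_t(\bs_j)$, equation \eqref{eq:res} becomes
\begin{equation}\label{eq:res2}
y_{tj}(\bb)=\eta_{t+1,j}-\phi_j^{\bb-\ba}Z_t .
\end{equation}
The next lemma shows that errors elsewhere in the window cannot hide an error at one edge.

\begin{lem}\label{lem:window}
There are $w$ and $c>0$ with the following property. Suppose that $\|\bd(\bs_i)\|_1\le2$ for all $i$, and that $\|\bd(\bs_{i+1})-\bd(\bs_i)\|_{(q)}\ge1/(2L)$ for some $i$. Then some $\phi_j^{\bd}$ has a moment about $\bs_1$ of degree at most $q$ and of absolute value at least $c$.
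\end{lem}

\begin{proof}
Put the origin at $\bs_1$, and suppose that all these moments vanish. Then, for $|\beta|\le q$, the sequence $i\mapsto\sum_k\delta_k(\bs_i)(\bs_i+\bu_k)^\beta$ has zero $p$th differences, so it is a polynomial of degree less than $p$. Expanding $\bu_k^\beta=\{(\bs_i+\bu_k)-\bs_i\}^\beta$ shows that $i\mapsto M_\beta(\bd(\bs_i))$ is a polynomial of degree less than $p+q$. It is bounded on $\{1,\dots,w\}$ by a constant free of $w$. Lagrange interpolation at $p+q$ integer nodes spaced at least $w/\{2(p+q)\}$ apart bounds its derivative on $[1,w]$ by $C/w$. This contradicts the hypothesis once $w>2LC$.

Fix such a $w$. The largest absolute moment is then a positive continuous function on the compact set of admissible $\bd$, so it has a positive minimum.
\end{proof}

\begin{lem}\label{lem:ls}
Let $\ba=\bt$ on a nonrandom set $B\subset D$. As $|B^\circ|\to\infty$, $\hat\bt_B-\bt=O_p(|B^\circ|^{-1/2})$, uniformly in $B,\ba,h,t_0$ and the covariance. Given $Z_1$, on the event that the design has full rank, $\hat\bt_B-\bt$ is centered normal with a nonsingular covariance. This event has probability tending to one.
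\end{lem}

\begin{proof}
The design matrix is $\mathbf X=\mathbf X_0+\mathbf M$, where $\mathbf X_0$ has entries $\nabla^p\epsilon_1(\bs+\bu_k)$ and $\mathbf M$ depends only on earlier innovations. The $K$ translates of the filter $\nabla^p$ are linearly independent, so Lemma~\ref{lem:var}(b) gives $\E\mathbf X_0'\mathbf X_0\succeq ch^{2\nu}|B^\circ|\mathbf I$. It also gives $\cov\{\mathrm{vec}(\mathbf X_0)\}\preceq Ch^{2\nu}\mathbf I$. Hence the entries of $\mathbf X_0'\mathbf X_0$, which are Gaussian quadratic forms, have variance at most $Ch^{4\nu}|B^\circ|$.

Let $\mathbf P$ project onto the columns of $\mathbf M$. It has rank at most $K$ and is independent of $\mathbf X_0$, so $\E\,\mathrm{tr}(\mathbf X_0'\mathbf P\mathbf X_0)\le Ch^{2\nu}$. Therefore, with probability tending to one,
\[
\mathbf X'\mathbf X\succeq\mathbf X_0'(\mathbf I-\mathbf P)\mathbf X_0\succeq ch^{2\nu}|B^\circ|\mathbf I .
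\]
The regression errors $\nabla^p\epsilon_2(\bs)$ are Gaussian and independent of $Z_1$. Their covariance is positive definite and at most $Ch^{2\nu}\mathbf I$. The conditional covariance of $\hat\bt_B$ is thus nonsingular and at most $Ch^{2\nu}(\mathbf X'\mathbf X)^{-1}$.
\end{proof}

Corollary~\ref{cor} follows from Lemma~\ref{lem:ls}, since the theorems give $\Pr(\hat B=B)\to1$.

\subsection*{Proof of Sufficiency in Theorem~\ref{thm:order}}
Fix an edge $\{\bs,\bs'\}$. Let $\mathcal M$ be the set of feasible $\bb$ for which $\bd=\bb-\ba$ has $\|\bd(\bs)-\bd(\bs')\|_{(q)}\ge1/(2L)$. A wrong decision of either kind implies $\hat\bb\in\mathcal M$. It therefore suffices to show that $\mathrm{RSS}>\mathrm{RSS}(\ba)$ on $\mathcal M$.

Fix $\bb\in\mathcal M$, and put $\mathbf g_t=(\phi_j^{\bd}Z_t)_j$ and $V=\sum_{t=1}^m|\mathbf g_t|^2$. By \eqref{eq:res2},
\[
\mathrm{RSS}(\bb)-\mathrm{RSS}(\ba)=V-2\sum_{t=1}^m\mathbf g_t'\bm\eta_{t+1}.
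\]
The vector $\bm\eta_{t+1}$ is independent of the past, with covariance at most $\sigma^2\mathbf I$, where $\sigma^2=Ch^{2\nu}$. Hence $\exp\{\sum_t\mathbf g_t'\bm\eta_{t+1}/(2\sigma^2)-V/(8\sigma^2)\}$ has mean at most one. For $x>0$, it follows that the displayed difference is at least $V/2-4\sigma^2x$, except with probability $\exp(-x)$.

By Lemmas~\ref{lem:window} and~\ref{lem:var}(d), one coordinate of $\mathbf g_t$ is normal with variance at least $cv_q^2$, given the innovations before time $t$. Whatever the conditional means, this gives $\E\exp(-\lambda V)\le(2c\lambda v_q^2)^{-m/2}$ for $\lambda>0$. Taking $\lambda=m/(2y)$ yields $\Pr(V\le y)\le\{Cy/(mv_q^2)\}^{m/2}$. With $y=10\sigma^2x$,
\begin{equation}\label{eq:one}
\Pr\{\mathrm{RSS}(\bb)-\mathrm{RSS}(\ba)<\sigma^2x\}\le\exp(-x)+\{Cx/(mr)\}^{m/2}.
\end{equation}

The observations have bounded variances. They are therefore all at most $N$ in absolute value, except with probability $\exp(-cN^2)$. On this event $\mathrm{RSS}$ is $CN^3$-Lipschitz on the feasible set. Choose an $N^{-2\nu-4}$-net in $\mathcal M$ of size at most $N^{C_1}$, and put $x=(C_1+5)\log N$. Since $h\ge1/N$, passing to the net changes $\mathrm{RSS}$ by less than $\sigma^2x$.

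Because $T_*$ is bounded away from zero, a large $C_0$ ensures $m\ge T/2\ge C_0\log N/\log(2r)$. Then $Cx/(mr)\le C\log(2r)/(C_0r)\le(2r)^{-1/2}$, and the last term of \eqref{eq:one} is at most $N^{-C_0/4}\le\exp(-x)$. A union bound over the nets and the fewer than $2n$ edges gives an error probability of at most $4N^{-3}+\exp(-cN^2)\le1/n$. \qed

\subsection*{Proof of Sufficiency in Theorem~\ref{thm:exact}}
Here $m\ge2$ and $\nu-q\ge1/m$. Let $Q=[-1,2]^2$. By \eqref{eq:cov}, the mean square derivatives $\partial^\beta\xi_t$ with $|\beta|\le q$ exist and have bounded variances. Since $1/m<1$,
\begin{equation}\label{eq:holder}
\E|\partial^\beta\xi_t(\bx)-\partial^\beta\xi_t(\bx')|^2\le
C\int\frac{\min(1,|\bo||\bx-\bx'|)^2}{(1+|\bo|^2)^{1+1/m}}\,d\bo\le C|\bx-\bx'|^{2/m}.
\end{equation}
By Kolmogorov's criterion, the fields have versions in $C^q(Q)$, and their laws form a tight family there. For an array $\kappa=(\kappa_{j\beta}:0\le j<m,\ |\beta|=q)$, define the $\R^m$-valued field
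\[
\mathcal D_\kappa\xi(\bx)=\Big(\sum_{j=0}^{t-1}\sum_{|\beta|=q}\kappa_{j\beta}\,\partial^\beta\xi_{t-j}(\bx)\Big)_{t=1}^m .
\]

\begin{lem}\label{lem:polar}
Let $m\ge2$ and $\nu-q\ge1/m$. Let $\xi_1,\dots,\xi_m$ be independent centered Gaussian elements of $C^q(Q)$ that satisfy \eqref{eq:cov} on $Q$. If $\Gamma:[0,1]\to Q$ is Lipschitz and some $\kappa_{0\beta}\ne0$, then $f=\mathcal D_\kappa\xi\circ\Gamma$ almost surely has no zero.
\end{lem}

\begin{proof}
We use three standard facts about a centered Gaussian law on a separable Banach space \citep{Bog98}. Every open ball about zero has positive probability. Translation by an element of the Cameron--Martin space gives an equivalent law. An event invariant under all such translations has probability $0$ or $1$.

Kernels that dominate each other up to constants have the same reproducing kernel space \citep{Aron50}. By \eqref{eq:cov}, the Cameron--Martin space of $\xi_t$ is therefore the restriction of $H^{\nu+1}$ to $Q$. It contains all polynomials. The $q$th derivatives of its elements lie in $H^{1+1/m}$, which embeds in the H\"older space $C^{1/m}$. By the density of smooth functions, these derivatives have increments $o(|\bx-\bx'|^{1/m})$.

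For a dyadic interval $I\subset[0,1]$, put $O_I=\mathrm{diam}\,f(I)/|I|^{1/m}$. Rescale $I$ to $[0,1]$ and divide the increments of $f$ by $|I|^{1/m}$. By \eqref{eq:holder} and Kolmogorov's criterion, the resulting centered Gaussian processes form a tight family, and $\sup_I\E O_I^{2m}<\infty$. Every weak limit is centered Gaussian. The portmanteau theorem thus gives $\inf_I\Pr(O_I<\varepsilon)>0$ for each $\varepsilon>0$.

Let $I_k(z)$ be the dyadic interval of length $2^{-k}$ that contains $z$. By Fatou's lemma, the event $\{\liminf_kO_{I_k(z)}\le\varepsilon\}$ has positive probability. It is invariant under Cameron--Martin translations, so its probability is one.

Call $I$ good if $O_I\le2\varepsilon$. Partition $[0,1]$ into the maximal good intervals of length at least $2^{-k}$ and the remaining intervals of length $2^{-k}$. The volume of $f(I)$ in $\R^m$ is at most $O_I^m|I|$. By the Cauchy--Schwarz inequality,
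\[
\E\,\mathrm{vol}\,f([0,1])\le(2\varepsilon)^m+\sup_I(\E O_I^{2m})^{1/2}\int_0^1\Pr\{\text{none of }I_0(z),\dots,I_k(z)\text{ is good}\}^{1/2}dz .
\]
Letting $k\to\infty$ and then $\varepsilon\to0$ shows that the left side is zero. By Fubini's theorem, some $\mathbf y\in\R^m$ is almost surely missed by $f$.

The operator $\mathcal D_\kappa$ is triangular in $t$ with a nonzero diagonal. Hence there are polynomials $P_1,\dots,P_m$ of degree at most $q$ with $\mathcal D_\kappa P\equiv\mathbf y$. Translating by them shows that $f+\mathbf y$ also almost surely misses $\mathbf y$.
\end{proof}

\noindent\textbf{Step I.} The number of tiles is of order $N^{1/2}$. The walk in (B3) meets $O(N^{1/4})$ of them, and $\ba$ is constant on each of the others. On any such tile, Lemma~\ref{lem:ls} shows that the error is at most $N^{-2/3}/2$ with probability $1-o(1)$. By Markov's inequality, all but a fraction $o_p(1)$ of the tiles are homogeneous and have an estimate this accurate. By (B1), each true value accounts for a fraction at least $1/L-o_p(1)$ of them.

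Thus, with probability tending to one, every true value is near a kept estimate, and every kept estimate is within $2N^{-2/3}$ of a true value. The true values are separated by (B2), so the output has exactly one $\hat\bt_l$ for each true value $\bt_l$. After the projection, the errors $\hat\bt_l-\bt_l$ are $O(N^{-2/3})$, and their pairwise differences have order at least $q$.

\medskip\noindent\textbf{Step II.} Consider the linear space of all $\bd:W\to\R^K$ whose pairwise differences have order at least $q$. For such $\bd$, each $\phi_j^{\bd}$ has order at least $q$, because $p\ge q$. By (B2), $\bA$ maps the polynomials of degree less than $q$ into themselves. Hence each $\phi_j^{\bd}\bA^i$ has order at least $q$, and Lemma~\ref{lem:var}(a) gives
\[
\sd(\phi_j^{\bd}Z_t)\le C|\bd|h^q\sum_{i\ge0}\rho^i(i+1)^q\le C|\bd|h^q .
\]
Apply a Gaussian union bound to a basis of this space and to the $\eta_{tj}$. With probability tending to one, simultaneously for all edges, all $t,j$ and all such $\bd$,
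\[
|\phi_j^{\bd}Z_t|\le C|\bd|h^q\sqrt{\log N},\qquad|\eta_{tj}|\le Ch^\nu\sqrt{\log N}.
\]
In both parts of the theorem, $(h^\nu+N^{-2/3}h^q)\sqrt{\log N}=o(\tau)$. So $|\eta_{tj}|\le\tau/2$, and replacing the true values by their estimates in any pattern $\bb$ changes each $y_{tj}(\bb)$ by at most $\tau/2$. In particular, the true pattern prevents every edge outside $\mathcal J$ from being cut.

Suppose that a jump edge is not cut. Then some pattern $\bb$ of true values, equal at its two ends, has $\max_{t,j}|\phi_j^{\bb-\ba}Z_t|\le2\tau$. For each jump edge and each such pattern, Lemma~\ref{lem:window} selects a nonrandom filter $\phi=\phi_j^{\bb-\ba}$. This filter has order at least $q$, so its moment of size at least $c$ has degree exactly $q$. Let $\Phi$ be the set of selected filters. By (B1) and (B3), $|\Phi|\le CN$. It remains to prove that
\begin{equation}\label{eq:goal}
\Pr\Big(\min_{\phi\in\Phi}\max_{1\le t\le m}|\phi Z_t|\le2\tau\Big)\to0 .
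\end{equation}
In part 2, successive conditioning and Lemma~\ref{lem:var}(d) bound this probability by $CN(\tau/h^q)^m=C(\log N)^{-m}$.

In part 1, $\phi Z_t=\sum_{j<t}(\phi\bA^j)\epsilon_{t-j}$. Let $\bs$ be an end of the edge that lies on the walk. Let $\kappa_{j\beta}$ be the $\beta$th moment of $\phi\bA^j$ divided by $\beta!$; for $|\beta|=q$ it does not depend on the center. Taylor's formula and tightness in $C^q(Q)$ give, uniformly over $\phi\in\Phi$,
\[
h^{-q}(\phi Z_t)_{t=1}^m=\mathcal D_\kappa\xi(h\bs)+o_p(1).
\]
The arrays $\kappa$ are bounded and satisfy $\max_\beta|\kappa_{0\beta}|\ge c$. For each $N$ and $\ba$ there are at most $C$ distinct arrays, because $\ba$ takes at most $L$ values and only a bounded neighborhood of the edge is involved. The walk, scaled by $h$ and interpolated linearly, is traced by an $L$-Lipschitz curve $\Gamma_N:[0,1]\to[0,1]^2$.

Take any sequence of coefficient fields and covariances. Every subsequence has a further subsequence along which the finitely many arrays converge, $\Gamma_N$ converges uniformly, and the law of $\xi$ converges weakly in $C^q(Q)$. The limiting law is centered Gaussian and satisfies \eqref{eq:cov} on $Q$. Along this subsequence, $\min_\kappa\min_z|\mathcal D_\kappa\xi(\Gamma_N(z))|$ converges in distribution to the corresponding minimum for the limits. That minimum is almost surely positive by Lemma~\ref{lem:polar}. Since $\tau/h^q\to0$, this proves \eqref{eq:goal}, uniformly. \qed

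\subsection*{Proofs of Necessity}
\noindent\textbf{A common reduction.} Let $R_0$ be a large integer constant, exceeding every $|\bu_k|$. Let $\mathcal I$ be a $4R_0$-separated set of locations in row $\lfloor N/2\rfloor+1$ of $D$, to be specified, and let $S$ be a uniformly random subset of $\mathcal I$. Let $\bD$ have order $q$ and $\|\bD\|_{(q)}\ge1/L$.
\begin{itemize}
\item For the start at rest, take any $\bt$ with $\bt,\bt+\bD\in\Theta$. Put $\ba=\bt+\bD$ on $S$ and on all rows up to $\lfloor N/2\rfloor$, and $\ba=\bt$ elsewhere.
\item For the stationary process, take $\bD\in\Theta$. Put $\ba=\bD$ on $S$ and on all rows up to $\lfloor N/4\rfloor$, and $\ba=\mathbf0$ elsewhere.
\end{itemize}
These fields belong to $\mathcal B_q$, and $\mathcal J$ determines $S$. Put $d=T-1$ in the first case and $d=T$ in the second. If $d=0$, the data are independent of $S$ and there is nothing to prove, so let $d\ge1$.

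By Lemma~\ref{lem:var}(b), we may write $\epsilon_t=\epsilon_t'+\sigma_0U_t$, where $\sigma_0=ch^\nu$ and $U_t$ is standard white noise independent of $\epsilon_t'$. Give the statistician the entire fields $Z_t$ and $\epsilon_t'$ for $1\le t\le T$, and $\epsilon_t$ for $t\le0$. This can only reduce the Bayes error. Switching the membership of $\bs\in\mathcal I$ in $S$ then changes only the conditional means of $Z_{t+1}(\bs)$. For $1\le t\le m$, the change is $\pm F_t$ with $F_t=\bD'\bm X_t(\bs)$. In the stationary case the other neighbors of $\bs$ have zero coefficients, and there is one further change, at time $1$, of size $F_0=\sum_{j\ge0}\Delta_1^j\bD_\bs\epsilon_{-j}$.

Collect these changes in $\mathbf F\in\R^d$ and the corresponding $U_{t+1}(\bs)$ in $\mathbf U\in\R^d$. The likelihood ratio $\Lambda_\bs$ of the switched set to the true set satisfies
\begin{equation}\label{eq:lr}
\log\Lambda_\bs=\pm\frac{\mathbf F'\mathbf U}{\sigma_0}-\frac{|\mathbf F|^2}{2\sigma_0^2}
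\ge-\frac{|\mathbf F|^2}{\sigma_0^2}-\frac{|\mathbf U|^2}2 .
\end{equation}
Let $\pi$ be the posterior distribution. If $\sum_\bs\Lambda_\bs\ge1$, then $\pi(S)\le1/2$. Any estimator $\hat S$ satisfies $\Pr\{\hat S=S,\ \pi(\hat S)\le1/2\}\le\E\{1-\pi(\hat S)\}=\Pr(\hat S\ne S)$. Therefore
\begin{equation}\label{eq:bayes}
\Pr(\hat S\ne S)\ge\tfrac12\Pr\Big(\sum_{\bs\in\mathcal I}\Lambda_\bs\ge1\Big).
\end{equation}

From now on we condition on $S$. We claim that
\begin{equation}\label{eq:F}
F_t=\sum_j\psi_{tj}\epsilon_{t-j},
\end{equation}
where the same $d$ independent innovation fields are used for every $\bs$. Here $\|\psi_{tj}\|_1\le C\rho^j$, the support of $\psi_{tj}$ is within $C(j+1)$ of $\bs$, and $\psi_{tj}$ agrees with a multiple of $\bD_\bs$ on polynomials of degree at most $q$.

In the stationary case, $F_t=\bD_\bs\epsilon_t+1\{\bs\in S\}\Delta_1F_{t-1}$ for $t\ge1$. The claim follows on relabeling as $\epsilon_0$ the field $(1-\Delta_1^2)^{1/2}\sum_{j\ge0}\Delta_1^j\epsilon_{-j}$, which has the same law.

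For the start at rest, $\psi_{tj}=\bD_\bs\bA^j$. Let $\mathcal P$ be the space of polynomials $P$ of degree at most $q$ with $\bD_\bs P=0$. This is one linear condition on the degree-$q$ part of $P$, and it does not depend on $\bs$. For $P\in\mathcal P$ we thus have $\bA P=\sum_k\theta_kP(\cdot+\bu_k)$, whose degree-$q$ part is a multiple of that of $P$. So $\bA\mathcal P\subset\mathcal P$, and $\psi_{tj}$ annihilates $\mathcal P$. This proves the claim.

\medskip\noindent\textbf{Necessity in Theorem~\ref{thm:order}.}
Space the locations of $\mathcal I$ at distance $\lceil N^{3/4}\rceil$, so that $|\mathcal I|\ge cN^{1/4}$. Put $R=R_0\min(1/h,\sqrt N)$. If $q<\nu$ and $h<N^{-1/2}$, then $T_*\le2/(\nu-q)$, and the statement is vacuous for small $c_0$. We may therefore assume $R=R_0/h$ when $q<\nu$. In every case $\log(R/R_0)\ge\frac12\log(1/h)$.

Let $\beta$ range over $q\le|\beta|\le\nu$, a range that is empty if $q>\nu$. By Lemma~\ref{lem:var}(b) and (c), after reducing the constants, there are functions $g_{\beta\bs}$ supported within $2R$ of $\bs\in\mathcal I$ and equal to $a_\beta(\cdot-\bs)^\beta$ within $R_0$ of $\bs$, with $a_\beta=cv_{|\beta|}$, such that $\sigma_0^2\mathbf I+\sum_{\beta,\bs}g_{\beta\bs}g_{\beta\bs}'\preceq\cov(\epsilon)$. Hence we may write
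\[
\epsilon_t=\epsilon_t''+\sigma_0U_t+\sum_{\beta,\bs}\gamma_{t\beta\bs}\,g_{\beta\bs},
\]
where the $\gamma_{t\beta\bs}$ are standard normal and all components are independent.

Fix $\bs\in\mathcal I$. For $R_0$ large, there are bounded filters $\chi_\beta$, supported within $R_0$ of $\bs$, whose $\beta$th moment about $\bs$ is one and whose other moments of degree at most $\nu$ are zero. Put $Y_{t\beta}=\chi_\beta\epsilon_t$; by Lemma~\ref{lem:var}(a), $\sd(Y_{t\beta})\le Ca_\beta$. Subtract from $\psi_{tj}$ each $\chi_\beta$ times the $\beta$th moment of $\psi_{tj}$, which is $O\{(j+1)^\nu\rho^j\}$. The remainder $\psi^*_{tj}$ has order greater than $\nu$, so
\begin{equation}\label{eq:rem}
\sd(\psi^*_{tj}\epsilon)\le C(j+1)^C\rho^jh^\nu .
\end{equation}
With $F_t^*=\sum_j\psi^*_{tj}\epsilon_{t-j}$, Young's convolution inequality gives $|\mathbf F|\le C|\mathbf Y|+|\mathbf F^*|$.

Let $\bar Y_{t\beta}$ and $\bar{\mathbf F}^*$ be the values obtained by setting all the $\gamma$'s to zero. Since $T\le C\log N$, the functions $g_{\beta\bs'}$ with $\bs'\ne\bs$ vanish on the supports of all these filters. Also $|\psi_{tj}^*g_{\beta\bs}|\le\sd(\psi^*_{tj}\epsilon)$. Writing $\bm\gamma_\bs=(\gamma_{t\beta\bs})_{t,\beta}$, we obtain
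\[
Y_{t\beta}=\bar Y_{t\beta}+a_\beta\gamma_{t\beta\bs},\qquad|\mathbf F^*-\bar{\mathbf F}^*|\le Ch^\nu|\bm\gamma_\bs| .
\]
Call $\bs$ typical if
\[
\sum_{t,\beta}\bar Y_{t\beta}^2/a_\beta^2+h^{-2\nu}|\bar{\mathbf F}^*|^2+|\mathbf U|^2\le C_2d .
\]
The left side has mean at most $Cd$. For large $C_2$, each location is thus typical with probability at least $3/4$. By Markov's inequality, at least half of the locations are typical with probability at least $1/2$.

Now condition on everything except the $\gamma$'s. The events $E_\bs=\{|Y_{t\beta}|\le h^\nu\text{ for all }t,\beta\}$ are independent. For typical $\bs$, the event $E_\bs$ says that $\bm\gamma_\bs$ lies in a box of dimension at most $Cd$. Its half-sides lie in $[cr^{-1/2},C]$, and its center has squared norm at most $C_2d$. So $|\bm\gamma_\bs|^2\le Cd$ on $E_\bs$, and $\Pr(E_\bs)\ge(2r)^{-Cd}$. Moreover, on $E_\bs$ we have $|\mathbf F|^2\le Cdh^{2\nu}$, and \eqref{eq:lr} gives $\Lambda_\bs\ge\exp(-Cd)$.

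If $d\le c_0T_*$ with $c_0$ small, both of these lower bounds exceed $N^{-1/16}$. When half of the locations are typical, Chebyshev's inequality then gives $\sum_\bs\Lambda_\bs\ge cN^{1/4-1/8}\ge1$ with conditional probability $1-o(1)$. By \eqref{eq:bayes}, the Bayes error is at least $1/4-o(1)$. \qed

\medskip\noindent\textbf{Necessity in Theorem~\ref{thm:exact}.}
Put $H=\nu-q$. In both parts the hypothesis is $dH<1$, so $q<\nu<q+1$. Space the locations of $\mathcal I$ at distance $4R_0$. By \eqref{eq:F}, $\psi_{tj}=k_{tj}\bD_\bs+\psi^*_{tj}$, where $|k_{tj}|\le C(j+1)^q\rho^j$ and $\psi^*_{tj}$ has order at least $q+1>\nu$. So \eqref{eq:rem} holds again. With $\mathbf Y(\bs)=(\bD_\bs\epsilon_t)_t\in\R^d$,
\[
|\mathbf F|\le C|\mathbf Y(\bs)|+|\mathbf F^*|,\qquad\E|\mathbf F^*|^2\le Ch^{2\nu}.
\]
By Lemma~\ref{lem:var}(a) and (d), the coordinates of $\mathbf Y(\bs)$ are independent centered normals with a common standard deviation of order $h^q$. Define
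\[
E_\bs=\big\{|\mathbf Y(\bs)|\le h^\nu,\quad h^{-2\nu}|\mathbf F^*|^2+|\mathbf U|^2\le C_3\big\}.
\]
By \eqref{eq:lr}, $\Lambda_\bs\ge c$ on $E_\bs$.

The vector $(\mathbf F^*,\mathbf U)$ is a linear function of $\mathbf Y(\bs)$ plus an independent centered vector. By spherical symmetry, conditioning on $|\mathbf Y(\bs)|\le h^\nu$ reduces the second moment matrix of $\mathbf Y(\bs)$, and hence that of $(\mathbf F^*,\mathbf U)$. For large $C_3$, Markov's inequality therefore gives
\[
\Pr(E_\bs)\ge\tfrac12\Pr\{|\mathbf Y(\bs)|\le h^\nu\}\ge cN^{-dH}.
\]

For $\bs'\ne\bs$, apply Lemma~\ref{lem:var}(c) at $\bs$ with $R=|\bs-\bs'|/4$ and with a $\beta$ such that $|\beta|=q$ and $|M_\beta(\bD)|\ge1/L$. The resulting function vanishes on the support of $\bD_{\bs'}$. Thus
\[
\var(\bD_\bs\epsilon\mid\bD_{\bs'}\epsilon)=\min_{z\in\R}\var\{(\bD_\bs-z\bD_{\bs'})\epsilon\}\ge ch^{2\nu}|\bs-\bs'|^{2H},
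\]
and so $\Pr(E_\bs\cap E_{\bs'})\le CN^{-dH}|\bs-\bs'|^{-dH}$.

Since $dH<1$, the number of events $E_\bs$ that occur has mean at least $cN^{1-dH}$ and second moment at most $CN^{2-2dH}$. By the Paley--Zygmund inequality, it is at least $cN^{1-dH}$ with probability at least $c$. Then $\sum_\bs\Lambda_\bs\ge1$, and \eqref{eq:bayes} completes the proof. \qed

\end{document}
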